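# Zero Violation against an Adversary: Linear Regret in the Worst Case, $\sqrt T$ Regret at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained MDP, a learner that knows one strictly safe policy can achieve $\tilde O(\sqrt T)$ regret with zero constraint violation. Ganguly, Pandit and Ghosh leave open whether zero violation is compatible with sublinear regret when an adversary also drives the dynamics. We answer this for randomized Markov policies. If the constraint must hold against every adversary, the answer is no. In a game with three states and two steps, violation $O(\sqrt T)$ forces regret $\Omega(T)$, however weak the adversary and despite a known policy with a constant safety margin. We then determine the extent of this barrier. If a set of thresholds of measure $\eta$ may be discarded, the optimal regret with zero violation is $\tilde\Theta(\min\{T,\sqrt T/\eta\})$. If violation is counted only against the adversary used in training, zero violation and $\tilde O(\sqrt T)$ regret are attainable at every threshold with a known margin.

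## I. Introduction

A controller that shares its environment with other actors should be safe whatever they do. Ganguly, Pandit and Ghosh [1] model this by dynamics $s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h$, in which an adversary chooses $\bar a_h$. With expected reward $J_r$ and expected utility $J_u$, they pose the following problem over state-feedback policies:

$$
\max_{\pi}\min_{\bar\pi}J_r(\pi,\bar\pi)\quad\text{subject to}\quad \min_{\bar\pi}J_u(\pi,\bar\pi)\ge b. \tag{1}
$$

Their algorithm, RHC-UCRL, selects both policies during training and has sublinear regret and violation. They ask whether the violation can be brought to zero while the regret stays sublinear.

Without an adversary this is possible, provided that policies may randomize and a strictly safe policy is known [2], [3]. We grant the learner both and ask: *does zero violation remain cheap when different adversaries attack the reward and the constraint?*

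Consider a vehicle that can take a main road or a detour through a junction. Other drivers can occasionally force it into the junction. The detour improves safety only if the vehicle usually brakes there. A state-feedback controller that does so also brakes after being forced in, and a driver who wants to delay it will exploit this. An arbitrarily small gain in guaranteed safety therefore costs a fixed amount of reward. A learner that is slightly unsure about the main road pays this cost in every episode.

**Main Contributions.**

1. We prove that worst-case violation $v$ forces regret $\Omega(Te^{-O(v^2/T)})$, even with a known strictly safe policy (Theorem 1). The bound also holds in the additive-noise model of [1].
2. We show that, outside a set of thresholds of measure $\eta$, zero worst-case violation is compatible with regret $\tilde O(\sqrt T/\eta)$ (Theorem 2). Theorem 1 shows that this is optimal in $T$ and $\eta$, up to logarithms.
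3. For the weaker violation metric displayed in [1], we obtain zero violation with $\tilde O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ worst-case violation (Theorem 3).

### A. Related Literature

**Constrained MDPs (CMDPs).** Zero violation with $\tilde O(\sqrt T)$ regret is known for bandits [4], tabular CMDPs [2], [3] and linear CMDPs [5]. We borrow from these works the use of a pessimistic constraint with an inflated reward bonus. The corresponding lower bounds grow as $\sqrt T$ for fixed safety margins [6]. Saligrama [7] obtains linear regret when safe behavior yields only bounded information. In our example, safe policies identify the system at the parametric rate.

**Adversarial dynamics.** RHC-UCRL extends the unconstrained method of [8]. Constrained zero-sum games have also been studied with independent transitions [9] and with step-wise constraints [10]. These works permit violations during learning.

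**Robust CMDPs.** Nonconvexity and the failure of strong duality are known [11], [12]. So are the suboptimality of Markov policies [13] and computational hardness [14]. These are the closest precedents for our example. We show that the optimal value can be discontinuous in the threshold under Slater's condition, and we determine what this costs a learner.

## II. Problem Formulation

The state space is standard Borel and both action sets are finite. An episode starts from a fixed state and has $H$ steps. Writing $z_h=(s_h,a_h,\bar a_h)$, the next state has an unknown law $P(\cdot\mid z_h)$. The reward $r(z)$ and utility $u(z)$ are known and lie in $[0,1]$.

A *policy* is a randomized Markov policy $\pi=(\pi_h(\cdot\mid s))_{h\le H}$, and likewise for $\bar\pi$. The two actions are drawn independently given the state. Define

$$
J_g(\pi,\bar\pi)=\mathbb E\sum_{h=1}^H g(z_h),\qquad F_g(\pi)=\min_{\bar\pi}J_g(\pi,\bar\pi).
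$$

The minimum is attained by dynamic programming. A policy is *feasible* if $F_u(\pi)\ge b$. Let $\mathrm{OPT}(b)$ be the supremum of $F_r$ over feasible policies.

**Assumption 1.** The learner knows a policy $\pi^{\rm s}$ and a number $\xi\ge0$ with $F_u(\pi^{\rm s})\ge b+\xi$.

**Difficulty of the Mixing Argument.** In a CMDP, mixing $\pi^{\rm s}$ into a feasible policy with weight $\alpha$ gives slack $\alpha\xi$ and costs at most $\alpha H$ in reward. A single Markov policy reproduces the mixture. Here, that Markov policy depends on the adversary, while (1) involves two adversaries.

*Learning Metric.* As in [1], the learner selects a pair $(\pi_t,\bar\pi_t)$ in episode $t$ and observes its $H$ transitions. We use

$$
R_T=\sum_{t=1}^T\big(\mathrm{OPT}(b)-F_r(\pi_t)\big),
$$

$$
V_T=\sum_{t=1}^T\big[b-J_u(\pi_t,\bar\pi_t)\big]_+,\qquad V_T^{\rm wc}=\sum_{t=1}^T\big[b-F_u(\pi_t)\big]_+ .
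$$

The regret $R_T$ and the *training violation* $V_T$ are the metrics of [1]. The *worst-case violation* $V_T^{\rm wc}\ge V_T$ measures the constraint in (1).

*Statistical Model.* The upper bounds use a calibrated model. Let $\phi(z)\in\mathbb R^d$ be known features with $\|\phi(z)\|\le1$. Put

$$
\Sigma_t=I+\sum_{t'<t}\sum_{h}\phi(z_{t',h})\phi(z_{t',h})^\top,\qquad \sigma_t^2(z)=\phi(z)^\top\Sigma_t^{-1}\phi(z).
$$

Let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance, so that $\mathrm{TV}\le\mathsf h$.

**Assumption 2.** Before episode $t$ the learner has an estimate $\hat P_t$. For a known $\beta\ge1$, with probability at least $1-\delta$,

$$
\mathsf h\big(\hat P_t(\cdot\mid z),P(\cdot\mid z)\big)\le\beta\sigma_t(z)\quad\text{for all }z\text{ and }t\le T .
$$

This holds for finite games with indicator features. It also holds for the model of [1] when $f$ is linear in $\phi$ and the noise is isotropic Gaussian, by ridge regression [15]. In both cases $\beta$ is polylogarithmic in $T$.

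Fix an information gain bound $\Gamma\ge\max\{1,\log(1/\delta)\}$ such that

$$
\log\det\big(I+HT\,\mathbb E[\phi(z)\phi(z)^\top]\big)\le\Gamma\quad\text{for every law of }z .
$$

The left side is at most $d\log(1+HT)$.

## III. The Algorithm

### A. Policy Evaluation

Let $\hat J_g$ and $\hat F_g$ denote values computed under $\hat P_t$. The *width* of a policy is

$$
w_t(\pi)=\beta H^{3/2}\max_{\bar\pi}\sqrt{\hat J_{\sigma_t^2}(\pi,\bar\pi)}.
$$

Call $\bar\pi$ *informative for* $\pi$ if $\hat J_{\sigma_t^2}(\pi,\bar\pi)$ is at least half of its maximum over adversaries. We consider two safety tests, one for worst-case violation and one for training violation:

$$
\text{(W)}\qquad \hat F_u(\pi)-w_t(\pi)\ge b,
$$

$$
\text{(T)}\qquad \hat J_u(\pi,\bar\pi)-w_t(\pi)\ge b\quad\text{and}\quad \hat F_u(\pi)+w_t(\pi)\ge b .
$$

Test (W) implies test (T). A pair is *admissible* if $\bar\pi$ is informative for $\pi$, and either $\pi=\pi^{\rm s}$ or the pair passes the chosen test.

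### B. Policy Selection

> **Algorithm 1.** Input: $\pi^{\rm s}$, a multiplier $K$, and one of the two tests.
>
> For $t=1,\dots,T$:
> 1. Choose an admissible pair $(\pi_t,\bar\pi_t)$ maximizing $\hat F_r(\pi)+(K+1)w_t(\pi)$.
> 2. Play it for one episode and update the model.

We assume an oracle for step 1. A maximizer accurate to $1/T$ suffices and adds at most $1$ to the regret.

## IV. Theoretical Results

We first define the hard games. There are three states $\mathsf n,\mathsf g,\mathsf j$, the initial state is $\mathsf n$, and $H=2$. The agent has actions $a\in\{0,1\}$. The parameters are $\theta\in[\frac14,\frac12]$, $\zeta\in[0,\frac14]$ and $\rho\in(0,\frac12]$. Only $\theta$ is unknown.

| State and action | $(r,u)$ | Nominal next state |
|---|---|---|
| $\mathsf n$, $a=0$ | $(1,0)$ | $\mathsf g,\mathsf j,\mathsf n$ with probabilities $\theta,\ \zeta,\ 1-\theta-\zeta$ |
| $\mathsf n$, $a=1$ | $(1,0)$ | $\mathsf j$ |
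| $\mathsf g$, any $a$ | $(1,1)$ | $\mathsf g$ |
| $\mathsf j$, any $a$ | $(1-a,a)$ | $\mathsf j$ |

The adversary names a state, which replaces the nominal next state with probability $\rho$. This is the usual contamination model of robust MDPs. The thresholds we use are

$$
I_\zeta=\big\{(1-\rho)(\tfrac12+\zeta y_0):\ 0\le y_0\le\tfrac18\big\},
$$

an interval of length at least $\zeta/16$. The policy $a\equiv1$ has $F_u=1-\rho$. It therefore satisfies Assumption 1 with $\xi=1/5$ for all $\theta$ and all $b\in I_\zeta$.

**Theorem 1 (lower bounds).** Consider any learning algorithm.

(a) Let $\zeta=0$, $b=(1-\rho)/2$ and $0<v\le T/32$. If $\mathbb E V_T^{\rm wc}\le v$ for every $\theta$, then for $\theta=\frac12$,

$$
\mathbb E R_T\ \ge\ \frac{\rho T}{32}\exp\!\Big(-\frac{2048\,v^2}{T}\Big).
$$

(b) Let $\zeta>0$ and $b\in I_\zeta$. Suppose that $V_T^{\rm wc}=0$ with probability at least $\frac34$ for every $\theta$. Then for $\theta=\frac12$, with probability at least $\frac12$,

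$$
R_T\ \ge\ \frac{\rho}{12}\min\Big\{T,\frac{\sqrt T}{\zeta}\Big\}.
$$

(c) The bound in (a), with $\rho$ replaced by $1$, also holds for a one-parameter family of systems $s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h$ in $\mathbb R^2$. These have Lipschitz $f,r,u$, i.i.d. sub-Gaussian noise, $H=2$ and $b=\xi=\frac12$.

By (a), worst-case violation $O(\sqrt T)$ forces linear regret, whatever the constant. Regret $O(T^{0.99})$ requires worst-case violation $\Omega(\sqrt{T\log T})$. Both statements hold for every fixed $\rho>0$. At $\rho=0$ the game is a CMDP, where zero violation and $\tilde O(\sqrt T)$ regret are attainable.

The cause is a jump in the optimal value. For $\zeta=0$, we have $\mathrm{OPT}(b)=2$ when $b\le(1-\rho)\theta$, and $\mathrm{OPT}(b)\le2-\rho\theta$ at every larger feasible threshold. This follows from (5) in the Appendix.

The next theorem shows that, in every game, few thresholds are this hard.

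**Theorem 2 (zero worst-case violation).** Let Assumptions 1 and 2 hold, where $\xi=0$ is allowed. Fix $\eta\in(0,H]$ and put $m=\lceil\log_2T\rceil$. Run Algorithm 1 with test (W) and

$$
K=504(m+1)\beta^2H^3\Gamma^{3/2}/\eta .
$$

There is a nonrandom set $E\subset\mathbb R$ of Lebesgue measure at most $\eta$ with the following property. For each $b\le F_u(\pi^{\rm s})$, with probability at least $1-2\delta$, we have $V_T^{\rm wc}=0$ and, if $b\notin E$,

$$
R_T=O\Big(\frac{\beta^4H^6\Gamma^2\sqrt T\,\log(2T)}{\eta}\Big).
$$

The set $E$ depends on the game, $T$ and $\eta$, and the learner does not need to know it. For $\eta\le1/128$, taking $\zeta=32\eta$ in Theorem 1(b) gives hard thresholds of measure at least $2\eta$. The rate $\min\{T,\sqrt T/\eta\}$ is thus optimal up to logarithms.

Taking $T=2^j$ and $\eta=j^{-2}$, the Borel–Cantelli lemma shows that almost every threshold is exceptional for only finitely many $j$. When $\beta$ and $\Gamma$ are polylogarithmic, almost every threshold therefore has $\tilde O(\sqrt T)$ regret along these horizons.

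A Lipschitz bound on $\mathrm{OPT}$ near $b$ would supply a nearby policy with slack, but that policy might visit different states and reveal nothing about the optimal one. The proof shows that, at most thresholds, slack can be gained while also retaining information.

**Theorem 3 (zero training violation).** Let Assumptions 1 and 2 hold with $\xi>0$. Run Algorithm 1 with test (T) and $K=8H^2/\xi$. With probability at least $1-2\delta$,

$$
V_T=0,\qquad V_T^{\rm wc}\le14\beta^2H^3\sqrt{\Gamma T},\qquad R_T\le\frac{70\beta^2H^5\sqrt{\Gamma T}}{\xi}.
$$

Theorem 3 has no exceptional thresholds. By Theorem 1(a), its worst-case violation has the optimal exponent of $T$ among all algorithms with sublinear regret.

## V. Conclusions and Future Work

The answer to the question of [1] depends on how violation is measured. Training violation can be eliminated. Worst-case violation cannot in general be reduced even to $O(\sqrt T)$ without linear regret, although it can be eliminated at almost every threshold.

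The barrier concerns Markov policies. If the agent may remember a coin tossed before the episode, and safety is averaged over that coin, the mixing argument removes the jump. Our upper bounds need randomized policies, finite action sets, Hellinger calibration and an optimization oracle. They do not cover arbitrary sub-Gaussian noise. The optimal dependence on $H$, $\beta$ and $\Gamma$ remains open.

## References

[1] S. Ganguly, K. Pandit, A. Ghosh, "Optimistic policy learning under pessimistic adversaries with regret and violation guarantees," arXiv:2604.14243.

[2] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian, "Learning policies with zero or bounded constraint violation for constrained MDPs," NeurIPS, 2021.

[3] A. Bura et al., "DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning," NeurIPS, 2022.

[4] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang, "Stochastic bandits with linear constraints," AISTATS, 2021.

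[5] T. Kitamura et al., "Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation," 2025.

[6] Q. Zuo, F. E. Stradi, "Toward optimal regret in adversarial MDPs with stochastic hard constraints," arXiv:2610.12153.

[7] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895.

[8] S. Curi, I. Bogunovic, A. Krause, "Combining pessimism with optimism for robust and efficient model-based deep reinforcement learning," ICML, 2021.

[9] D. Ding, X. Wei, Z. Yang, Z. Wang, M. R. Jovanović, "Provably efficient generalized Lagrangian policy optimization for safe multi-agent reinforcement learning," arXiv:2306.00212.

[10] N. Xiong, Y. Du, L. Huang, "Provably safe reinforcement learning with step-wise violation constraints," arXiv:2302.06064.

[11] Y. Wang, F. Miao, S. Zou, "Robust constrained reinforcement learning," 2022.

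[12] S. Ma, Z. Chen, Y. Zhou, H. Huang, "Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality," 2025.

[13] S. Ganguly, A. Ghosh, "Provably efficient sample complexity for robust constrained MDP," arXiv:2511.07486.

[14] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári, "Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions," arXiv:2604.21177.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[16] S. Zeng, T. T. Doan, J. Romberg, "Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems," NeurIPS, 2023.

[17] J. Kiefer, J. Wolfowitz, "The equivalence of two extremum problems," Canad. J. Math., 1960.

[18] C. Derman, R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," Ann. Math. Statist., 1966.

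## Appendix: Proofs

For a pair $(\pi,\bar\pi)$, write $q_t=\sqrt{J_{\sigma_t^2}}$ and $\hat q_t=\sqrt{\hat J_{\sigma_t^2}}$. Put $\kappa=2\beta H$ and $W_T=7\beta^2H^3\sqrt{\Gamma T}$. The first lemma is a standard simulation and elliptical potential argument [15].

**Lemma 1.** With probability at least $1-2\delta$, for all $t\le T$, all pairs and $g\in\{r,u\}$,

$$
|J_g-\hat J_g|\le w_t(\pi),\qquad q_t\le\kappa\hat q_t,\qquad \hat q_t\le\kappa q_t, \tag{2}
$$

and Algorithm 1 satisfies $\sum_tw_t(\pi_t)\le W_T$.

*Proof.* Work on the calibration event. Consider the trajectory laws that use $P$ for the first $h$ transitions and $\hat P_t$ afterwards. Consecutive laws have squared Hellinger distance at most $\beta^2\mathbb E_P\sigma_t^2(z_h)$.

Apply the triangle and Cauchy–Schwarz inequalities, and repeat with $P$ and $\hat P_t$ exchanged. The Hellinger distance between the true and estimated trajectory laws is then

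$$
\Delta\le\beta\sqrt H\min\{q_t,\hat q_t\}.
$$

Hence $|J_g-\hat J_g|\le H\Delta\le w_t(\pi)$. Since $\sum_h\sigma_t^2(z_h)\le H$, the triangle inequality in $L^2$ gives $|q_t-\hat q_t|\le\sqrt H\Delta$. This proves (2).

Let $X_t=\sum_h\sigma_t^2(z_{t,h})\in[0,H]$. We have $\det\Sigma_{t+1}\ge(1+X_t)\det\Sigma_t$ and $X_t\le2H\log(1+X_t)$. Therefore $\sum_tX_t\le2H\Gamma$.

Given the past and the chosen pair, $X_t$ has mean $q_t^2$, so $\mathbb Ee^{-X_t/H}\le e^{-q_t^2/(2H)}$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,

$$
\sum_tq_t(\pi_t,\bar\pi_t)^2\le2\sum_tX_t+2H\log(1/\delta)\le6H\Gamma .
$$

As $\bar\pi_t$ is informative, $w_t(\pi_t)\le\sqrt2\beta H^{3/2}\kappa\, q_t(\pi_t,\bar\pi_t)$. Cauchy–Schwarz completes the proof. ∎

All upper bound arguments below take place on this event. Note that (2) gives $|F_g-\hat F_g|\le w_t$. Consequently,

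$$
F_u(\pi)\ge b+2w_t(\pi)\ \Longrightarrow\ \pi\text{ passes (W)}\ \Longrightarrow\ F_u(\pi)\ge b. \tag{3}
$$

A *path* of policies is a curve that is continuous for the metric $\sup_{h,s}\mathrm{TV}(\pi_h(\cdot\mid s),\pi'_h(\cdot\mid s))$. For a fixed reference policy $\pi$, define the deviation

$$
D(\tilde\pi,\bar\pi)=\mathbb E_{\tilde\pi,\bar\pi}\sum_h\mathrm{TV}\big(\tilde\pi_h(\cdot\mid s_h),\pi_h(\cdot\mid s_h)\big),\qquad D(\tilde\pi)=\max_{\bar\pi}D(\tilde\pi,\bar\pi).
$$

Coupling two policies until their actions first differ shows that $w_t$ and $D$ are continuous along paths. It also gives

$$
F_r(\tilde\pi)\ge F_r(\pi)-H\,D(\tilde\pi). \tag{4}
$$

**Lemma 2.** Let $\pi,\pi'$ be policies and let $c\ge0$.

(i) There is a path from $\pi$ to a policy $\pi^\sharp$ with $F_u(\pi^\sharp)\ge F_u(\pi')-cH$. Every $\tilde\pi$ on it satisfies

$$
J_u(\tilde\pi,\bar\pi)\ge F_u(\pi)+c\,D(\tilde\pi,\bar\pi)\quad\text{for all }\bar\pi .
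$$

(ii) There is a path from $\pi$ to $\pi'$ on which $F_u\ge\min\{F_u(\pi),F_u(\pi')\}$.

Part (ii) is an adversarial analogue of the connectedness of superlevel sets in MDPs [16].

*Proof.* For an action distribution $p$ and a bounded function $Y$, let

$$
(\mathcal B_h^pY)(s)=\min_{\bar a}\sum_ap(a)\Big[u(s,a,\bar a)+\int Y\,dP(\cdot\mid s,a,\bar a)\Big]-c\,\mathrm{TV}\big(p,\pi_h(\cdot\mid s)\big).
$$

This is monotone in $Y$ and concave in $p$. Applying these operators backwards from $0$, with $p=\tilde\pi_h(\cdot\mid s)$, produces functions $Y_h^{\tilde\pi}$ with

$$
Y_1^{\tilde\pi}(s_1)=\min_{\bar\pi}\,(J_u-cD)(\tilde\pi,\bar\pi).
$$

Set $Y_{H+1}=0$. Going backwards, let $\pi_h^\sharp(\cdot\mid s)$ be whichever of $\pi_h(\cdot\mid s)$ and $\pi_h'(\cdot\mid s)$ makes $(\mathcal B_h^pY_{h+1})(s)$ larger. Let $Y_h(s)$ be that value. Monotonicity gives $Y_h\ge Y_h^\pi$ and $Y_h\ge Y_h^{\pi'}$. Thus $F_u(\pi^\sharp)\ge Y_1(s_1)\ge F_u(\pi')-cH$.

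For $h=H,H-1,\dots,1$ in turn, move $\pi_h$ linearly to $\pi_h^\sharp$. During stage $h$ the continuation value is $Y_{h+1}\ge Y_{h+1}^\pi$. Both endpoints therefore have step-$h$ value at least $Y_h^\pi$, and by concavity so does the whole segment. The earlier steps still use $\pi$. Monotonicity gives $Y_1^{\tilde\pi}(s_1)\ge Y_1^\pi(s_1)=F_u(\pi)$, which proves (i).

When $c=0$, the same argument also joins $\pi'$ to $\pi^\sharp$ with $F_u\ge F_u(\pi')$. Concatenating the two paths proves (ii). ∎

Call a policy *certified* if it passes (W) or equals $\pi^{\rm s}$. Together with an informative adversary, a certified policy is admissible under either test.

**Lemma 3.** Let $\mu>0$. Suppose that $F_u(\pi)$ and $F_u(\pi^{\rm s})$ are at least $b+\mu$, and that $w_t(\pi)>\mu/2$. Then some certified policy has width at least $\mu/2$.

*Proof.* If $w_t(\pi^{\rm s})\ge\mu/2$, take $\pi^{\rm s}$. Otherwise, the path of Lemma 2(ii) from $\pi$ to $\pi^{\rm s}$ contains a policy of width exactly $\mu/2$. It has $F_u\ge b+\mu$, so (3) certifies it. ∎

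Next we measure how much a set of policies can reveal, using the log-determinant criterion of optimal design [17]. Let

$$
M(\pi,\bar\pi)=\mathbb E\sum_h\phi(z_h)\phi(z_h)^\top,\qquad \Pi(b,v)=\{\pi:F_u(\pi)\ge b,\ F_r(\pi)\ge v\}.
$$

Then $q_t^2=\operatorname{tr}(\Sigma_t^{-1}M)$. Let $\mathcal M(b,v)$ be the convex hull of the matrices $M(\pi,\bar\pi)$ with $\pi\in\Pi(b,v)$ and $\bar\pi$ arbitrary. Define

$$
G(b,v)=\sup_{M\in\mathcal M(b,v)}\log\det(I+TM),
$$

with $G=-2$ if the set is empty. Otherwise $0\le G\le\Gamma$. The function $G$ is nonincreasing in $b$ and does not depend on the data.

**Lemma 4.** Let $\mu>0$ and $\pi\in\Pi(b,v)$. If $G(b,v)-G(b+\mu,v)\le1$, then for each $t$ there is $\pi'\in\Pi(b+\mu,v)$ with

$$
w_t(\pi)\le C\big(w_t(\pi')+H/\sqrt T\big),\qquad C=18\beta^2H^2\sqrt\Gamma .
$$

*Proof.* Since $G(b+\mu,v)\ge-1$, the set $\mathcal M(b+\mu,v)$ is nonempty. Choose $M'$ in it with $\log\det(I+TM')\ge G(b,v)-2$. Let $M=M(\pi,\bar\pi)$, where $\bar\pi$ maximizes $\hat q_t(\pi,\cdot)$.

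Put $A=I+(1-1/\Gamma)TM'$. Concavity gives

$$
\log\det A\ge(1-1/\Gamma)\log\det(I+TM')\ge G(b,v)-3 .
$$

The matrix $(1-1/\Gamma)M'+M/\Gamma$ belongs to $\mathcal M(b,v)$. Hence

$$
\log\Big(1+\frac T\Gamma\operatorname{tr}(A^{-1}M)\Big)\le\log\det\Big(A+\frac T\Gamma M\Big)-\log\det A\le3 .
$$

So $\operatorname{tr}(A^{-1}M)\le20\Gamma/T$. Using $\Sigma_t\succeq I$, we obtain

$$
\operatorname{tr}(\Sigma_t^{-1}M)\le\operatorname{tr}(A^{-1}M)\,\big\|\Sigma_t^{-1/2}A\Sigma_t^{-1/2}\big\|\le20\Gamma\Big(\frac1T+\operatorname{tr}(\Sigma_t^{-1}M')\Big).
$$

Some pair $(\pi',\bar\pi')$ in the convex combination $M'$ has $q_t(\pi',\bar\pi')^2\ge\operatorname{tr}(\Sigma_t^{-1}M')$. Taking square roots and applying (2) twice gives

$$
w_t(\pi)\le\kappa^2\sqrt{20\Gamma}\,\Big(w_t(\pi')+\frac{\beta H^{3/2}}{\kappa\sqrt T}\Big).
$$

This implies the claim. ∎

**Lemma 5.** Suppose that, for each $t$ and each feasible $\pi^\circ$, some admissible pair $(\pi,\bar\pi)$ satisfies

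$$
F_r(\pi^\circ)-F_r(\pi)\le Kw_t(\pi)+\varepsilon .
$$

Then $R_T\le(K+2)W_T+T\varepsilon$.

*Proof.* We have

$$
F_r(\pi^\circ)-\varepsilon\le\hat F_r(\pi)+(K+1)w_t(\pi)\le\hat F_r(\pi_t)+(K+1)w_t(\pi_t)\le F_r(\pi_t)+(K+2)w_t(\pi_t).
$$

The first and last inequalities use (2), and the middle one is the selection rule. Take the supremum over $\pi^\circ$ and sum using Lemma 1. ∎

### Proof of Theorem 1

Let $x$ be the probability of $a=1$ at the first step. Let $y$ be its probability in state $\mathsf j$ at the second step. The adversary minimizes utility by naming $\mathsf n$ and minimizes reward by naming $\mathsf j$. Therefore

$$
\begin{aligned}
F_u&=(1-\rho)\big[(1-x)(\theta+\zeta y)+xy\big],\\
F_r&=2-\big[\rho+(1-\rho)(x+(1-x)\zeta)\big]\,y .
\end{aligned}\tag{5}
$$

Write $b=(1-\rho)(\frac12+\zeta y_0)$, with $y_0=0$ in part (a). Put $\rho'=\rho+(1-\rho)\zeta\ge\rho$. For $\theta=\frac12$, the policy $(x,y)=(0,y_0)$ is feasible. Every policy thus satisfies

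$$
\mathrm{OPT}(b)-F_r\ge\rho'(y-y_0). \tag{6}
$$

Now let $\theta=\frac12-\epsilon$ with $0<\epsilon\le\frac14$. If $y\le\frac14$, then $y\le\theta+\zeta y$, so $F_u$ is largest at $x=0$. Hence

$$
y\le\tfrac14\ \Longrightarrow\ b-F_u\ge(1-\rho)\big(\epsilon-\zeta(y-y_0)\big). \tag{7}
$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the whole interaction for $\theta=\frac12$ and $\theta=\frac12-\epsilon$. The nominal transitions have $\chi^2$ divergence at most $\epsilon^2\big(2+1/(\frac12-\zeta)\big)\le8\epsilon^2$. This bounds their KL divergence, which the adversary's replacement cannot increase. There are $2T$ transitions, so the chain rule gives

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le16T\epsilon^2. \tag{8}
$$

*(a)* Take $\epsilon=8v/T$. Let $\mathcal E$ be the event that at least $T/2$ episodes have $y>\frac14$. Under $\mathbb P'$, (7) gives $V_T^{\rm wc}\ge\epsilon T/4=2v$ outside $\mathcal E$. Markov's inequality gives $\mathbb P'(\mathcal E)\ge\frac12$. By data processing,

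$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\ge\mathbb P'(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .
$$

With (8), this yields $\mathbb P(\mathcal E)\ge\frac14e^{-32T\epsilon^2}$. Under $\mathbb P$, (6) shows that $R_T\ge0$ always and that $R_T\ge\rho T/8$ on $\mathcal E$. The bound follows.

*(b)* Take $\epsilon=1/(12\sqrt T)$. Under $\mathbb P'$, zero violation and (7) force each episode to have $y>\frac14$ or $\zeta(y-y_0)\ge\epsilon$. So with $\mathbb P'$-probability at least $\frac34$, every episode has

$$
y-y_0\ge\min\{1/8,\ \epsilon/\zeta\}.
$$

Pinsker's inequality and (8) give $\mathrm{TV}(\mathbb P,\mathbb P')\le\frac14$. The same event therefore has $\mathbb P$-probability at least $\frac12$. Summing (6) proves the claim.

*(c)* Let $a,\bar a\in\{0,1\}$, start at the origin, and let $\omega_h=(0,\omega'_h)$ with $\omega_h'$ standard normal. Set

$$
f(s,a,\bar a)=\big(1+\max\{a,\bar a\},\ \vartheta\,(1-\max\{a,\bar a\})\big).
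$$

Let $\Phi$ be the normal distribution function. When the first coordinate of $s$ is $0$, $1$ or $2$, let $(r,u)$ equal $(1,\bar a)$, $(1,\Phi(s^{(2)}))$ or $(1-a,a)$, respectively. Interpolate linearly in the first coordinate and extend constantly beyond $[0,2]$.

Put $\theta=\Phi(\vartheta/\sqrt2)$. Define $x$ as before, and let $y$ be the probability of $a=1$ at the second step in state $(2,\omega')$, averaged over $\omega'$. The initial action $\bar a=0$ minimizes utility and $\bar a=1$ minimizes reward, so

$$
F_u=(1-x)\theta+xy,\qquad F_r=2-y .
$$

The policy $a\equiv1$ has $F_u=1$. With $b=\frac12$, the right sides of (6) and (7) become $y$ and $\epsilon$.

Each transition has KL divergence at most $\vartheta^2/2=\Phi^{-1}(\frac12+\epsilon)^2\le8\epsilon^2$. The inequality holds because $\Phi^{-1}$ is convex on $[\frac12,\frac34]$ and $\Phi^{-1}(\frac34)<1/\sqrt2$. Thus (8) holds, and the proof of (a) applies. ∎

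### Proof of Theorem 2

Zero violation follows from (3) and Assumption 1.

*The exceptional set.* Put

$$
\bar\mu=\frac{\eta}{7(m+1)\Gamma},\qquad \Lambda=\frac H{\bar\mu},\qquad \mu_j=2^{j-m}\bar\mu\quad(0\le j\le m).
$$

Then $K=4C\Lambda$. Let $\mathcal V_j$ be the set of multiples of $\Lambda\mu_j=2^{j-m}H$ in $[0,H]$, so that $|\mathcal V_j|\le2^{m-j+1}$. Define

$$
E=\big(F_u(\pi^{\rm s})-\bar\mu,\ F_u(\pi^{\rm s})\big]\ \cup\ \bigcup_{j=0}^m\bigcup_{v\in\mathcal V_j}\big\{b:G(b,v)-G(b+\mu_j,v)>1\big\}.
$$

Since $G(\cdot,v)$ is nonincreasing with values in $[-2,\Gamma]$,

$$
\int_{\mathbb R}\big(G(b,v)-G(b+\mu_j,v)\big)\,db\le(\Gamma+2)\mu_j\le3\Gamma\mu_j .
$$

Markov's inequality gives $|E|\le\bar\mu+6(m+1)\Gamma\bar\mu\le\eta$.

*A certified comparator.* Fix $b\le F_u(\pi^{\rm s})$ outside $E$, an episode $t$, and a feasible $\pi^\circ$. Let $v_j$ be the largest element of $\mathcal V_j$ not exceeding $F_r(\pi^\circ)$. The grids are nested, so $v_0\ge\dots\ge v_m$.

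Starting from $\pi^{(-1)}=\pi^\circ$, apply Lemma 4 successively to $\pi^{(j-1)}\in\Pi(b,v_j)$ with $\mu=\mu_j$. This produces policies $\pi^{(0)},\dots,\pi^{(m)}$ with

$$
F_u(\pi^{(j)})\ge b+\mu_j,\qquad F_r(\pi^\circ)-F_r(\pi^{(j)})\le\Lambda\mu_j,
$$

$$
w_t(\pi^{(j-1)})\le C\big(w_t(\pi^{(j)})+H/\sqrt T\big).
$$

Suppose that $2w_t(\pi^{(j)})\le\mu_j$ for some $j\ge0$, and take the first such $j$. By (3), $\pi^{(j)}$ is certified. If $j=0$, its reward gap is at most $H/T$. If $j\ge1$, minimality of $j$ bounds its gap by

$$
\Lambda\mu_j=2\Lambda\mu_{j-1}<4\Lambda\,w_t(\pi^{(j-1)})\le K\big(w_t(\pi^{(j)})+H/\sqrt T\big).
$$

If there is no such $j$, then $w_t(\pi^{(m)})>\bar\mu/2$. Also $F_u(\pi^{\rm s})\ge b+\bar\mu$, because $b\notin E$. Lemma 3 gives a certified $\pi$ with $w_t(\pi)\ge\bar\mu/2$. Its gap is at most $H=\Lambda\bar\mu\le Kw_t(\pi)$.

In every case Lemma 5 applies with $\varepsilon=KH/\sqrt T$. Hence $R_T\le(K+2)W_T+KH\sqrt T\le2KW_T$, which is the stated bound. ∎

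### Proof of Theorem 3

By (2), every admissible pair has $J_u(\pi,\bar\pi)\ge b$ and $F_u(\pi)\ge b-2w_t(\pi)$. Thus $V_T=0$ and $V_T^{\rm wc}\le2W_T$.

For the regret, fix $t$ and a feasible $\pi^\circ$. Take the path of Lemma 2(i) with reference policy $\pi^\circ$, second policy $\pi^{\rm s}$ and $c=\xi/(2H)$. Then $K=4H/c$, and $D=0$ at the start of the path. By continuity, one of the following two cases occurs.

*Case 1: some $\pi$ on the path has $cD(\pi)=4w_t(\pi)$.* Let $\bar\pi^1$ maximize $D(\pi,\cdot)$ and let $\bar\pi^2$ maximize $\hat q_t(\pi,\cdot)$. Under $\hat P_t$ and $\pi$, consider an adversary that chooses between them by a fair coin before the episode.

Let $\bar\pi_h(\cdot\mid s)$ be the conditional law of that adversary's action given $s_h=s$. By induction on $h$, the Markov adversary $\bar\pi$ gives each $z_h$ the same law under $\hat P_t$ as the mixture does [18]. Hence $\bar\pi$ is informative. By (2) and Lemma 2(i),

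$$
\hat J_u(\pi,\bar\pi)\ge\tfrac12\big(J_u(\pi,\bar\pi^1)+J_u(\pi,\bar\pi^2)\big)-w_t(\pi)\ge b+\tfrac c2D(\pi)-w_t(\pi)=b+w_t(\pi).
$$

Also $\hat F_u(\pi)+w_t(\pi)\ge F_u(\pi)\ge b$, so the pair passes (T). By (4), its reward gap is at most $HD(\pi)=Kw_t(\pi)$.

*Case 2: $cD<4w_t$ along the whole path.* The endpoint has $F_u(\pi^\sharp)\ge b+\xi/2$. If $w_t(\pi^\sharp)\le\xi/4$, then (3) certifies it, and (4) bounds its gap by $Kw_t(\pi^\sharp)$. Otherwise, Lemma 3 with $\mu=\xi/2$ gives a certified $\pi$ with $w_t(\pi)\ge\xi/4$. Its gap is at most $H\le Kw_t(\pi)$.

Lemma 5 with $\varepsilon=0$, together with $\xi\le H$, gives $R_T\le(K+2)W_T\le10H^2W_T/\xi$. ∎
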